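# Two Families of Curves Suffice to Decompose Strictly Convex Multiobjective Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The line decomposition of Soriano, Mitkovski, and Wiecek recovers the efficient set of a multiobjective optimization problem (MOP) by intersecting infinitely many sets, one for each family of parallel lines. We ask whether finitely many families are enough once the lines may bend. For every $n\ge2$, we construct two partitions of $\mathbb R^n$ into curves that are arbitrarily close to parallel lines in position and in length. They recover the efficient set exactly for all MOPs with continuous, strictly convex objectives on a compact convex set with nonempty interior. If the lines in finitely many given directions may bend only by an angle $\alpha<\pi/2$, an exact decomposition exists if and only if every line through the origin is within angle $\alpha$ of at least two of the directions. In particular, the least number of families of uniformly Lipschitz graphs is $n+1$. No finite number of families of differentiable curves suffices.

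**Keywords** vector optimization · efficient set · decision space decomposition · tangent cone · curve search

## 1 Introduction

Optimization problems in many variables are often approached through subproblems in one variable. For a differentiable convex function without constraints nothing is lost in this way, since a point that is optimal along the $n$ coordinate lines is optimal. Nonsmoothness and conflicting objectives both destroy this property.

The nonsmooth difficulty goes back at least to Warga [12]. For multiobjective optimization problems (MOPs), Calderón et al. [1] show that monotone steps within the blocks of a partition of the variables can stall on an open set, already for two smooth objectives. The convergence theory of direct multisearch [2] uses asymptotically dense sets of directions. Space-filling curves [9] reduce a problem to one variable, but the resulting subproblem contains the entire feasible set.

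The closest work is that of Soriano, Mitkovski, and Wiecek [10]. They partition the feasible set into parallel lines, collect the efficient points of these lines, and intersect the resulting sets over all directions. This yields the efficient set. They study finite sets of directions as approximations for strictly convex MOPs on polytopes. They also obtain an exact finite formula for two quadratics with a common Hessian and feasible unconstrained minimizers, using directions that depend on the problem.

The general decomposition theorem in [10] allows pieces of any shape, but requires every two feasible points to share a piece. Finitely many families of curves cannot meet this requirement. We ask whether they can recover the efficient set nonetheless: *is the infinite intersection forced by the subproblems being one-dimensional, or only by their being straight?*

We answer this question for continuous, strictly convex objectives on compact convex sets with nonempty interior. Two families of curves of locally finite length suffice, and they depend only on the dimension. We also determine exactly how far the lines in given directions must bend. When only interior points and $p$ differentiable objectives are considered, $2\le p\le n$, we obtain the corresponding criterion, and the least number of Lipschitz families drops from $n+1$ to $p+1$. These are existence results: the subproblems are nonconvex, and we make no claim about the cost of solving them.

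Three ideas from analysis are related to the construction. A typical continuous function oscillates in every direction outside a small set of points [4, 7]. This does not give curves of finite length, which have tangents almost everywhere. For such curves, we must arrange that wherever one has a tangent, another oscillates. This forces a failure of Fubini's theorem along the curves, a phenomenon known from Katok's example [5]. We achieve it by successively finer corrugations, in the manner introduced by Nash [6].

Section 2 gives definitions and a criterion for exactness. Section 3 constructs the curves, and Section 4 proves the decomposition theorems. Section 5 treats smooth approximations and alternating curve search. Section 6 considers parallel curves, and Section 7 concludes.

## 2 Notation and Preliminaries

Throughout, $n\ge2$ and $[k]=\{1,\dots,k\}$. The angle between nonzero vectors is denoted by $\angle(u,v)$. For a subspace $S$, $\angle(u,S)$ is the least angle between $u$ and a nonzero vector of $S$.

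### 2.1 Multiobjective Optimization

We consider the problem of minimizing $f=(f_1,\dots,f_p)$, $p\ge1$, over $X\subseteq\mathbb R^n$. We write $u\leqq v$ and $u<v$ for componentwise inequalities. A point $y$ *dominates* $x$ if $f(y)\leqq f(x)$ and $f(y)\ne f(x)$. For $A\subseteq X$, the *efficient set* $\mathcal E(A)$ consists of the points of $A$ dominated by no point of $A$.

We call the problem *strictly convex* if $X$ is compact and convex with nonempty interior, and every $f_i$ is continuous and strictly convex on $X$. Our starting point is the following result.

**Theorem 2.1 ([10, Theorem 4.1])** *If $X$ is compact and $f$ is continuous, then*
$$\mathcal E(X)=\bigcap_{\|d\|=1}\ \bigcup_{x\in X}\mathcal E\big(X\cap(x+\mathbb Rd)\big).$$

### 2.2 Families of Curves

**Definition 2.1** Let $d$ be a unit vector. A *family with axis $d$* is a continuous map $(t,x)\mapsto\varphi^t(x)$ from $\mathbb R\times\mathbb R^n$ to $\mathbb R^n$ such that
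$$\varphi^0=\mathrm{id},\qquad \varphi^{s+t}=\varphi^s\circ\varphi^t,\qquad d^T\varphi^t(x)=d^Tx+t.$$
Its *curve through $x$* is $\Gamma(x)=\{\varphi^t(x):t\in\mathbb R\}$.

Each curve is the graph of a continuous function over $\mathbb Rd$, and the curves partition $\mathbb R^n$. Indeed, $(a,t)\mapsto\varphi^t(a)$ is a homeomorphism of $d^\perp\times\mathbb R$ onto $\mathbb R^n$. Parallel lines correspond to $\varphi^t(x)=x+td$. A uniform limit of families with axis $d$ is again such a family.

We measure the departure from lines in two ways.

- A family is *$\epsilon$-straight* if, for every $x$, the map $t\mapsto\varphi^t(x)-td$ has total variation at most $\epsilon$ on $\mathbb R$. Each curve then stays within $\epsilon$ of a line, and each arc is at most $\epsilon$ longer than its projection onto that line.
- A family has *bending angle at most $\alpha<\pi/2$* if $\angle(\varphi^t(x)-x,d)\le\alpha$ for all $x$ and all $t>0$. Equivalently, its curves are graphs with Lipschitz constant at most $\tan\alpha$.

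**Definition 2.2** A *system* is a finite list $\Phi=(\varphi_1,\dots,\varphi_k)$ of families, with curves $\Gamma_j(x)$. Put
$$\mathcal E_\Phi(X):=\bigcap_{j=1}^k\ \bigcup_{x\in X}\mathcal E\big(X\cap\Gamma_j(x)\big).$$
The system is *exact* if $\mathcal E_\Phi(X)=\mathcal E(X)$ for every strictly convex problem. It is *$p$-exact* if these two sets agree on $\operatorname{int}X$ for every strictly convex problem with $p$ objectives that are differentiable on $\operatorname{int}X$.

A point $x\in X$ lies in $\mathcal E_\Phi(X)$ precisely when no feasible point of $\Gamma_1(x),\dots,\Gamma_k(x)$ dominates it. Hence $\mathcal E(X)\subseteq\mathcal E_\Phi(X)$ always holds.

### 2.3 Tangent Cones

The *tangent cone* $T_j(x)$ is the set of limits of $\lambda_m(y_m-x)$, where $\lambda_m\ge0$, $y_m\in\Gamma_j(x)$, and $y_m\to x$. It is closed [8]. If $t\mapsto\varphi_j^t(x)$ is differentiable at $0$, we say that the curve is *differentiable at $x$*. In that case $T_j(x)$ is a line.

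**Proposition 2.1** *A system is exact if and only if $\bigcup_jT_j(x)=\mathbb R^n$ for every $x$. In this case, for every strictly convex problem and every $x\in X\setminus\mathcal E(X)$, there are $j$ and $t$ such that*
$$\varphi_j^t(x)\in\operatorname{int}X\quad\text{and}\quad f(\varphi_j^t(x))<f(x).\tag{1}$$

*Proof* Suppose the cones cover $\mathbb R^n$, and let $x\in X\setminus\mathcal E(X)$. The midpoint of $x$ and a point dominating it strictly improves every objective. Since $X=\operatorname{cl}(\operatorname{int}X)$, the open set $U=\{y\in\operatorname{int}X:f(y)<f(x)\}$ is nonempty. By convexity, $x+s(y-x)\in U$ whenever $y\in U$ and $0<s\le1$.

Fix $y\in U$ and write $y-x=\lim\lambda_m(y_m-x)$ as an element of some $T_j(x)$. For large $m$, we have $\lambda_m\ge1$ and $x+\lambda_m(y_m-x)\in U$. Hence $y_m\in U$, which proves (1) and exactness.

Conversely, let $v\notin\bigcup_jT_j(x)$. A sufficiently short and narrow solid cone $X$ with apex $x$ and direction $v$ meets the curves through $x$ only at $x$. For $f(y)=\|y-a\|^2$ with $a\in\operatorname{int}X$, we get $x\in\mathcal E_\Phi(X)\setminus\mathcal E(X)$. □

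**Lemma 2.1** *Let $2\le p\le n$. Suppose that, at some point $x$, a subspace $S$ of dimension $n-p+1$ satisfies $S\cap T_j(x)=\{0\}$ for all $j$. Then the system is not $p$-exact, and it fails for $p$ squared Euclidean distances.*

*Proof* Let $u_1,\dots,u_p$ be the unit vertices of a regular simplex in $S^\perp$ centered at $0$, and let $v\in S$ be a unit vector. Let $X$ be the closed unit ball about $x$. For $0<\delta<1$, put $f_i(y)=\|y-x-u_i-\delta v\|^2$. Then $x+\delta v$ dominates $x$.

If $x+z$ dominates $x$, then $\|z\|^2\le2(u_i+\delta v)^Tz$ for all $i$. Thus $u_i^Tz\ge-\delta\|z\|$, and averaging over $i$ gives $\|z\|\le2\delta$.

Suppose that such points lie on the curves through $x$ for arbitrarily small $\delta$. A limit of the vectors $z/\|z\|$ is then a unit vector $e$ in some $T_j(x)$ with $u_i^Te\ge0$ for all $i$. The $u_i$ sum to zero and span $S^\perp$, so $e\in S$, a contradiction. Hence $x\in\mathcal E_\Phi(X)\setminus\mathcal E(X)$ for small $\delta$. □

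**Corollary 2.1** *If all curves through some point are differentiable there, the system is not $2$-exact, and hence not exact.*

*Proof* Apply Lemma 2.1 to a hyperplane containing none of the finitely many tangent lines. □

## 3 Families with Large Tangent Cones

Fix unit vectors $d^j$ and open convex cones $K_j$ with
$$d^j\in K_j\subseteq\{z:(d^j)^Tz>0\},\qquad j\in[k],$$
and put $D_j=K_j\cup(-K_j)$. A smooth vector field $b_j$ on $\mathbb R^n$ is *admissible* if $b_j(x)\in K_j$ and $(d^j)^Tb_j(x)=1$ for all $x$, and $b_j=d^j$ outside a compact set. Its flow is a family with axis $d^j$ satisfying
$$\varphi_j^t(x)-x\in\operatorname{cl}K_j\qquad(t\ge0).\tag{2}$$
Replacing $(d^j,K_j,b_j)$ by $(-d^j,-K_j,-b_j)$ only reverses time.

**Definition 3.1** Let $i\ne j$. If $n\ge3$, every pair $(u,w)\in D_i\times D_j$ is *compatible*. If $n=2$, the pair is compatible when $u=w$ and the components of $D_i$ and $D_j$ containing $u$ lie in a common open half-plane bounded by a line through $0$.

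We need three elementary lemmas. For families with the same axis, let $\rho(\varphi,\tilde\varphi)$ be the supremum over $x$ of the total variation of $t\mapsto\varphi^t(x)-\tilde\varphi^t(x)$. It is at least the uniform distance between the families.

**Lemma 3.1** *For every admissible $b_j$ there is a constant $M$ with the following property. If $\tilde b_j$ is admissible and $\int_{\mathbb R}\|(\tilde b_j-b_j)(\gamma(t))\|\,dt\le\eta$ along every trajectory $\gamma$ of $\tilde b_j$, then the two flows are at $\rho$-distance at most $M\eta$.*

*Proof* Let $\gamma_0$ be the trajectory of $b_j$ with $\gamma_0(0)=\gamma(0)$. The two trajectories have the same $d^j$-coordinate. Hence $b_j(\gamma)=b_j(\gamma_0)=d^j$ outside a time interval $J$ whose length $R$ depends only on $b_j$. If $\Lambda$ is a Lipschitz constant of $b_j$, then
$$\|\gamma'-\gamma_0'\|\le\|(\tilde b_j-b_j)(\gamma)\|+\Lambda\mathbf 1_J\|\gamma-\gamma_0\|.$$
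Gronwall's inequality gives $\|\gamma-\gamma_0\|\le\eta e^{\Lambda R}$. Integrating the displayed inequality gives $M=1+\Lambda Re^{\Lambda R}$. □

**Lemma 3.2** *Let $g$ be a $C^1$ function on an interval of length at most $R$, with $0<\lambda\le g'\le\Lambda$. For $h>0$ and $0<s\le1/2$, the set where $\operatorname{dist}(g,h\mathbb Z)\le sh$ has measure at most $2s(\Lambda R+2h)/\lambda$.*

*Proof* At most $\Lambda R/h+2$ points of $h\mathbb Z$ are within $sh$ of the range of $g$. Each contributes measure at most $2sh/\lambda$. □

For $u\ne0$, let $C(u,\delta)=\{z:0<\|z\|<\delta,\ \angle(z,u)<\delta\}$. A family *$\delta$-detects $u$ at $x$* if its curve through $x$ meets both $x+C(u,\delta)$ and $x+C(-u,\delta)$. This holds if the curve has a derivative at $x$ making an angle less than $\delta$ with $u$ or $-u$. If $\varphi_j$ $\delta_m$-detects $u_m$ at $x$, with $\delta_m\to0$ and $u_m\to u\neq0$, then $\mathbb Ru\subseteq T_j(x)$.

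**Lemma 3.3** *Suppose that at every point of a compact set, $\varphi_1$ $\delta$-detects $u$ or $\varphi_2$ $\delta$-detects $w$. Then there is $\mu>0$ such that the same holds for all families within uniform distance $\mu$ of $\varphi_1$ and $\varphi_2$.*

*Proof* Detection at $x$ means that $\varphi_j^t(x)-x$ lies in specified open sets at two times $t$. The same times work, with a positive margin, in a neighborhood of $x$. Take a finite subcover and the least margin. □

The next proposition is the main step. It makes one of two fields point in a prescribed direction at every point of a compact set, while barely changing any trajectory. The device is a stack of closely spaced walls. One field is turned between the walls, but its trajectories cannot cross them. The other is turned only near the walls, and its trajectories cross them quickly.

**Proposition 3.1** *Let $b_1,b_2$ be admissible, let $(u_1,u_2)\in D_1\times D_2$ be compatible, and put $v_j=u_j/((d^j)^Tu_j)\in K_j$. For every nonempty compact $Z$ and every $\eta>0$, there are admissible fields $\tilde b_1,\tilde b_2$ such that*

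1. *at every $x\in Z$, $\tilde b_1(x)=v_1$ or $\tilde b_2(x)=v_2$;*
2. *$\int_{\mathbb R}\|(\tilde b_j-b_j)(\gamma(t))\|\,dt\le\eta$ along every trajectory $\gamma$ of $\tilde b_j$, for $j=1,2$.*

*Proof* If $n=2$, we reverse time where necessary so that $v_2$ is a positive multiple of $v_1$ and $K_1\cup K_2$ lies in an open half-plane.

Let $L=1+\max_j\max\{\sup\|b_j\|,\|v_j\|\}$. Let $W$ be an open ball, of diameter $R$, containing all points within distance $1$ of $Z$. The new fields will have norm at most $L$ and agree with the old ones outside $W$. Fix $0<\theta<1/10$. All cutoff functions below are smooth with values in $[0,1]$.

*Step 1: cells.* Choose a basis $a_1,\dots,a_n$ of $\mathbb R^n$ with $\|a_i-d^1\|\le1/(2L)$. Then
$$\tfrac12\le a_i^Tz\le\tfrac32\quad\text{whenever }(d^1)^Tz=1\text{ and }\|z\|\le L.\tag{3}$$
The hyperplanes $a_i^Tx\in h\mathbb Z$ cut $\mathbb R^n$ into closed cells. Choose $0<h<1$ so small that each cell has diameter less than $1$ and $b_1,b_2$ oscillate by at most $\theta$ on it. For a cell $Q$, put
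$$Q^s=\{x\in Q:\operatorname{dist}(a_i^Tx,h\mathbb Z)\ge s\theta h\text{ for all }i\},\qquad s=1,2,3,4.$$
Let $\mathcal Q$ be the finite set of cells meeting $Z$.

*Step 2: constant fields.* Fix $Q\in\mathcal Q$. We choose $c_j\in K_j$ with $(d^j)^Tc_j=1$, at distance less than $\theta$ from the value of $b_j$ at the center of $Q$, and a vector $\nu$ such that
$$\nu^Tc_j=0,\quad\nu^Tv_j\ne0\qquad\text{for one index }j,\tag{4}$$
$$\nu^Tc_j>0,\quad\nu^Tv_j>0\qquad\text{for the other index }j.\tag{5}$$
To do so, note that the permitted values of $c_j$ form a nonempty relatively open subset of an affine hyperplane missing the origin. We can therefore avoid finitely many proper subspaces.

If $n\ge3$, take any $c_2$, and take $c_1$ outside $\operatorname{span}\{c_2,v_2\}\cup\mathbb Rv_1$. Some linear functional vanishes at $c_1$ and agrees with $(d^2)^T$ on $\operatorname{span}\{c_2,v_2\}$. A small perturbation within $c_1^\perp$ makes it nonzero at $v_1$ and gives $\nu$.

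If $n=2$, take $c_1,c_2,v_1$ pairwise nonparallel. They lie in an open half-plane, so one of $c_1,c_2$ spans a boundary ray of the sector that the three generate. Let $\nu$ be the inward normal to that ray.

Now take a cutoff $\beta_Q$ supported in $\operatorname{int}Q$ and equal to $1$ on $Q^1$. Define $\bar b_j=b_j+\beta_Q(c_j-b_j)$ on each $Q\in\mathcal Q$, and $\bar b_j=b_j$ elsewhere. Then $\|\bar b_j-b_j\|\le2\theta$, and $\bar b_j=c_j$ on $Q^1$. Let $\lambda$ and $\Lambda$ be the least and greatest nonzero values among $|\nu^Tc_j|$ and $|\nu^Tv_j|$, over both indices and all $Q\in\mathcal Q$.

*Step 3: walls.* Let $0<r<1/4$. Choose $1$-periodic cutoffs $\chi_0,\chi_+$ on $\mathbb R$ as follows:

- $\chi_0$ vanishes on $\mathbb Z$ and equals $1$ at distance at least $r$ from $\mathbb Z$;
- $\chi_+$ equals $1$ at distance at most $r$ from $\mathbb Z$ and vanishes at distance at least $2r$.

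Take a cutoff $\zeta_Q$ supported in $Q^2$ and equal to $1$ on $Q^3$. On $Q\in\mathcal Q$, put
$$\psi_j(x)=\begin{cases}\zeta_Q(x)\,\chi_0(\nu^Tx/r)&\text{if $j$ satisfies (4)},\\ \zeta_Q(x)\,\chi_+(\nu^Tx/r)&\text{if $j$ satisfies (5)},\end{cases}$$
and put $\psi_j=0$ elsewhere. Finally, take a cutoff $\sigma$ supported in $W$ that equals $1$ on $Z\setminus\bigcup_Q\operatorname{int}Q^3$ and vanishes on $Q^4$ for every cell $Q$. Define
$$\hat b_j=\bar b_j+\psi_j(v_j-\bar b_j),\qquad \tilde b_1=\hat b_1+\sigma(v_1-\hat b_1),\qquad \tilde b_2=\hat b_2.$$
These fields are obtained by convex combinations, so they are admissible and bounded by $L$. At each point of $Z$, one of $\psi_1,\psi_2,\sigma$ equals $1$. This proves assertion 1.

*Step 4: the integral.* A trajectory $\gamma$ of $\tilde b_j$ can lie in $W$ only during a time interval of length $R$. Divide this interval into $N$ equal parts, so short that each $a_i^T\gamma$ changes by less than $\theta h$ on each part. Since $\|\gamma'\|\le L$, we may choose $N$ independently of $\gamma$ and $r$.

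Call a part *exceptional* if $j=1$ and $\sigma(\gamma)$ is nonzero somewhere on it. Throughout such a part, some $a_i^T\gamma$ is within $5\theta h$ of $h\mathbb Z$. By (3) and Lemma 3.2, the exceptional parts have total length at most $10n\theta(3R+4)$. The integrand is at most $2L$ on them.

On any other part $I$, we have $\gamma'=\hat b_j(\gamma)$, and the integrand is at most $2\theta+2L\psi_j(\gamma)$. If $\psi_j(\gamma)$ is not identically zero on $I$, then $\gamma$ meets some $Q^2$ and hence stays in $Q^1$ throughout $I$. Thus $g=\nu^T\gamma$ satisfies
$$g'=(1-\psi_j(\gamma))\,\nu^Tc_j+\psi_j(\gamma)\,\nu^Tv_j.$$

In case (4), this reads $g'=\zeta_Q(\gamma(t))\,\chi_0(g/r)\,\nu^Tv_j$. Regard it as a scalar differential equation for $g$. The constants in $r\mathbb Z$ are solutions, so by uniqueness $g$ cannot cross them. Hence $g$ changes by at most $r$ on $I$, and $\int_I\psi_j(\gamma)\,dt\le r/\lambda$.

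In case (5), we have $\lambda\le g'\le\Lambda$. Lemma 3.2, with spacing $r$ and $s=2r$, gives $\int_I\psi_j(\gamma)\,dt\le4r(\Lambda R+2r)/\lambda$.

The whole integral is therefore at most
$$2\theta R+20Ln\theta(3R+4)+\frac{2LNr}{\lambda}\,(1+4\Lambda R+8r).$$
Here $L$ and $R$ do not depend on $\theta$, and $N,\lambda,\Lambda$ do not depend on $r$. Choosing first $\theta$ and then $r$ small proves assertion 2. □

We now iterate this step.

**Theorem 3.1** *For every $\epsilon>0$, there is a system of $\epsilon$-straight families with axes $d^1,\dots,d^k$ that satisfies (2) and has the following property. For every compatible pair $(u,w)\in D_i\times D_j$ and every $x\in\mathbb R^n$,*
$$\mathbb Ru\subseteq T_i(x)\quad\text{or}\quad\mathbb Rw\subseteq T_j(x).\tag{6}$$
*In particular, if $n\ge3$, then at every $x$ we have $T_j(x)=\operatorname{cl}D_j$ for all but at most one $j$.*

*Proof* If there are no compatible pairs, take lines. Otherwise, for each $i\ne j$ choose a countable dense subset of the compatible pairs. List all chosen data in a sequence $(i_m,j_m,u_m,w_m)$, $m\ge1$, in which each entry occurs infinitely often.

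Start with the constant fields $d^j$ and their flows $\varphi_{j,0}$. At stage $m$, apply Proposition 3.1 to the fields numbered $i_m,j_m$, the pair $(u_m,w_m)$, and the ball $Z_m=\{x:\|x\|\le m\}$. Leave the other fields unchanged. By Lemma 3.1, we can choose $\eta$ so that the new flows satisfy
$$\rho(\varphi_{j,m},\varphi_{j,m-1})\le2^{-m}\min\{\epsilon,\mu_1,\dots,\mu_{m-1}\},\qquad j\in[k].\tag{7}$$
At every point of $Z_m$, family $i_m$ now $(1/m)$-detects $u_m$ or family $j_m$ $(1/m)$-detects $w_m$. Let $\mu_m>0$ be the margin given by Lemma 3.3 for this statement.

By (7), the flows converge uniformly to families $\varphi_j$, which satisfy (2). They are $\epsilon$-straight because total variation is lower semicontinuous. Each $\varphi_j$ is within uniform distance $\mu_m$ of $\varphi_{j,m}$, so the detection statement of every stage holds for the limit.

Given $x$ and a compatible pair $(u,w)\in D_i\times D_j$, choose stages $m\to\infty$ with $(i_m,j_m)=(i,j)$ and $(u_m,w_m)\to(u,w)$. One of the two detection alternatives holds at $x$ infinitely often, which proves (6).

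Finally, (2) gives $T_j(x)\subseteq\operatorname{cl}D_j$. If this inclusion were strict for two indices $i,j$, closedness would give $u\in D_i\setminus T_i(x)$ and $w\in D_j\setminus T_j(x)$. For $n\ge3$, this contradicts (6). □

## 4 Curve Decomposition for Multiobjective Optimization

We can now answer the question of Section 1.

**Theorem 4.1** *Let $n\ge2$, let $d$ be a unit vector, and let $\epsilon>0$. There are two $\epsilon$-straight families with axis $d$ such that every strictly convex problem in $\mathbb R^n$, with any number of objectives, satisfies*
$$\mathcal E(X)=\Big(\bigcup_{x\in X}\mathcal E(X\cap\Gamma_1(x))\Big)\cap\Big(\bigcup_{x\in X}\mathcal E(X\cap\Gamma_2(x))\Big).$$
*No single family is exact.*

*Proof* Apply Theorem 3.1 with $K_1=K_2=\{z:d^Tz>0\}$. The pair $(u,u)$ is compatible whenever $d^Tu\ne0$. Hence the closed set $T_1(x)\cup T_2(x)$ is dense, and so equals $\mathbb R^n$. Proposition 2.1 gives exactness.

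For a single family, minimize $\|x\|^2$ over the unit ball. Each of the infinitely many curves meeting the ball contributes a point to $\mathcal E_\Phi(X)$, whereas $\mathcal E(X)=\{0\}$. □

**Remark 4.1** The curves in Theorem 4.1 are differentiable almost everywhere, yet by Corollary 2.1 the two curves through a point are never both differentiable there. Thus, for one of the families, the points of nondifferentiability have positive volume but meet every curve in a null set of parameters. This is the failure of Fubini's theorem mentioned in Section 1.

The next theorem determines how much bending is needed. Repeated axes are allowed and are counted separately.

**Theorem 4.2** *Let $d^1,\dots,d^k$ be unit vectors, let $0<\alpha<\pi/2$, and let $2\le p\le n$. The following are equivalent.*

(a) *There is a $p$-exact system with these axes and with bending angles at most $\alpha$.*

(b) *Every subspace $S$ of dimension $n-p+1$ satisfies $\angle(d^j,S)\le\alpha$ for at least two indices $j$.*

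*An exact system with these axes and bending angles exists if and only if* (b) *holds with $p=n$. In both statements, the families can be chosen $\epsilon$-straight for any $\epsilon>0$.*

*Proof* An exact system is $n$-exact. It therefore suffices to prove the equivalence and to obtain exactness when $p=n$.

Suppose (b) fails, say $\angle(d^j,S)>\alpha$ for all $j\ge2$. In any system with bending angles at most $\alpha$, the curves are Lipschitz, so $T_1(x)$ is a line at some point $x$. Since $S$ is a proper subspace, we can rotate it slightly so that it does not contain this line and the strict inequalities persist. Then $S\cap T_j(x)=\{0\}$ for every $j$, and Lemma 2.1 shows that (a) fails.

Now assume (b).

*Case $n\ge3$.* Apply Theorem 3.1 with $K_j=\{z\ne0:\angle(z,d^j)<\alpha\}$. If $p=n$, every line through $0$ lies in two of the sets $\operatorname{cl}D_j$. At each $x$, one of these two equals $T_j(x)$. The system is exact by Proposition 2.1.

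For general $p$, consider a strictly convex problem with $p$ objectives differentiable on $\operatorname{int}X$, and let $x\in\operatorname{int}X$ be inefficient. By strict convexity, the open cone
$$G=\{z:\nabla f_i(x)^Tz<0\text{ for all }i\in[p]\}$$
contains a vector $e$. Choose a subspace $V$ of dimension $n-p$ orthogonal to all the gradients. Applying (b) to $S=V+\mathbb Re$ gives an index $j$ with $T_j(x)=\operatorname{cl}D_j$ and a nonzero vector $z\in S\cap\operatorname{cl}K_j$.

If $z\notin V$, then $z$ or $-z$ lies in $G$. If $z\in V$, we use that $K_j+\mathbb Rz$ contains an open half-space with $0$ on its boundary. This holds because $z$ is an interior point or a smooth boundary point of the circular cone $K_j$. Hence $D_j+\mathbb Rz$ is dense and meets $G$. Since $G+\mathbb Rz=G$, the set $D_j$ itself meets $G$.

In either case, some vector $e'=\lim\lambda_m(y_m-x)$ of $T_j(x)$ lies in $G$. Then
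$$\lambda_m\big(f_i(y_m)-f_i(x)\big)\to\nabla f_i(x)^Te'<0,\qquad i\in[p].$$
For large $m$, the point $y_m\in\Gamma_j(x)$ is feasible and dominates $x$. This proves (a).

*Case $n=2$.* Here $p=2$. If an axis occurs more than twice, up to sign, leave the surplus families straight and ignore them. Condition (b) is preserved. Applied to the line perpendicular to $d^1$, it shows that $k\ge3$.

List all polar angles of the vectors $\pm d^j$, with multiplicity, as a nondecreasing sequence $(\omega_l)_{l\in\mathbb Z}$ with $\omega_{l+k}=\omega_l+\pi$. After renumbering and reversing time, $d^j$ has angle $\omega_j$. We have
$$0<\omega_{l+2}-\omega_l\le2\alpha.\tag{8}$$
The first inequality holds because no axis occurs three times. The second follows from (b) for the line of angle $(\omega_l+\omega_{l+2})/2$.

Put $\kappa_l=(\omega_{l-1}+\omega_{l+1})/2$, and let $K_l$ be the open sector of angles $(\kappa_{l-1},\kappa_{l+1})$. Then $K_{l+k}=-K_l$. By (8), for $j\in[k]$ the sector $K_j$ contains $d^j$ and lies within angle $\alpha$ of it.

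A vector $u$ with angle in $(\kappa_l,\kappa_{l+1})$ belongs to $K_l\cap K_{l+1}$. These two sectors lie in an open half-plane, because $k\ge3$ gives $\kappa_{l+2}-\kappa_{l-1}\le\pi$. Thus, for a dense set of $u$, the pair $(u,u)$ is compatible for some two indices. Theorem 3.1 and Proposition 2.1 give an exact system. □

**Corollary 4.1** *Consider systems whose bending angles are less than $\pi/2$.*

1. *The least number of families in an exact system is $n+1$. For $2\le p\le n$, the least number in a $p$-exact system is $p+1$.*
2. *For $0<\alpha<\pi/2$, there is a $2$-exact system of $\lceil\pi/\alpha\rceil$ families with bending angles at most $\alpha$, in every dimension. For $n=2$, it can be chosen exact, and no smaller number is possible with this angle.*

*Proof* 1. If $k\le p$, some subspace of dimension $n-p+1$ is orthogonal to $d^2,\dots,d^k$, so (b) fails.

Conversely, choose $p+1$ unit vectors in a $p$-dimensional subspace $V$, any $p$ of them independent. A unit vector $z\in V$ is orthogonal to at most $p-1$ of them. By compactness, the second largest of the numbers $|(d^j)^Tz|$ is bounded below by $\cos\alpha$ for some $\alpha<\pi/2$. Every subspace of dimension $n-p+1$ contains a unit vector of $V$, so (b) holds. The case $p=n$ gives the statement on exact systems.

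2. Take $k=\lceil\pi/\alpha\rceil$ axes in one plane, spaced by $\pi/k$. Every hyperplane through $0$ contains a line of this plane, and that line is within $\pi/k$ of two axes. For $n=2$, condition (b) requires $k$ arcs of length $2\alpha$ to cover a circle of length $\pi$ twice, so $k\ge\pi/\alpha$. □

**Example 4.1** In [10, Example 4.1], the two coordinate directions and the two diagonals are applied to a planar biobjective problem, with a reported Hausdorff error of about $1.57$. By Theorem 4.2, these four families can be bent by at most $\pi/4$, staying within any prescribed distance of the original lines, so that the error vanishes for every strictly convex problem in the plane. No smaller bending angle achieves this.

## 5 Convergence of Curve Decomposition

Smooth systems are never exact, but the exact systems of Section 4 are uniform limits of smooth ones. Consequently, the efficient set can be approximated using smooth curves without increasing the number of families.

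**Proposition 5.1** *Let systems $\Phi_m$ of $k$ families converge uniformly to an exact system $\Phi$. For every strictly convex problem, $\mathcal E_{\Phi_m}(X)$ converges to $\mathcal E(X)$ in Hausdorff distance.*

*Proof* Recall that $\mathcal E(X)\subseteq\mathcal E_{\Phi_m}(X)$. If convergence fails, then along a subsequence there are points $x_m\in\mathcal E_{\Phi_m}(X)$ converging to some $x\in X\setminus\mathcal E(X)$. Choose $j,t$ as in (1). Since $\varphi_{j,m}^t(x_m)\to\varphi_j^t(x)$, the point $\varphi_{j,m}^t(x_m)$ is feasible and dominates $x_m$ for large $m$. This is a contradiction. □

Two exact families also give a descent method that cannot stall at an inefficient point. The argument is analogous to the one for two-block Gauss–Seidel methods [3].

**Proposition 5.2** *Let $(\varphi_1,\varphi_2)$ be exact, let the problem be strictly convex, and let $x_0\in X$. With $j_m$ alternating between $1$ and $2$, choose any*
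$$x_{m+1}\in\mathcal E(X\cap\Gamma_{j_m}(x_m))\quad\text{with}\quad f(x_{m+1})\leqq f(x_m).$$
*Such a choice is always possible, and $x_m$ converges to a point of $\mathcal E(X)$.*

*Proof* One choice is a minimizer of $\sum_if_i$ over the compact set $\{y\in X\cap\Gamma_{j_m}(x_m):f(y)\leqq f(x_m)\}$.

Let $x$ be an accumulation point of the sequence. Then $f(x_m)$ decreases to $f(x)$. Suppose $x$ is inefficient, and choose $j,t$ as in (1). For some $m\ge1$, the point $y=\varphi_j^t(x_m)$ is feasible and satisfies $f(y)<f(x)$. Hence $y$ dominates both $x_m$ and $x_{m+1}$. But $j$ equals $j_{m-1}$ or $j_m$, so one of these two points is efficient on $X\cap\Gamma_j(x_m)$, a contradiction.

Thus all accumulation points are efficient and have the same image. If two were distinct, their midpoint would dominate them. Since $X$ is compact, the sequence converges. □

## 6 Special Case: Parallel Curves

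The lines of one direction are translates of one another. The analogous families of curves are the *parallel* families
$$\varphi^t(x)=x+td+q(d^Tx+t)-q(d^Tx),\tag{9}$$
where $q:\mathbb R\to d^\perp$ is continuous. An exact system can consist of parallel families or of curves of locally finite length, but it cannot have both properties.

**Theorem 6.1** *For every unit vector $d$, there is an exact system of two parallel families with axis $d$ whose functions $q_1,q_2$ are Hölder continuous with every exponent less than $1$. No system of parallel families whose curves have locally finite length is $2$-exact.*

*Proof* If the curves of (9) have locally finite length, then $q$ is differentiable almost everywhere. The curve through $x$ is then differentiable at $x$ for almost every $x\in\mathbb R^n$. Finitely many such families share a point of differentiability, and Corollary 2.1 gives the second assertion.

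For the first, choose a sequence $(w_m)$ in $d^\perp$ whose tails are all dense, and a smooth $1$-periodic function $g$ with $g'=1$ on $[0,1/2]$. Start with $q_{j,0}=0$. At stage $m$, take smooth compactly supported functions $A_j:\mathbb R\to d^\perp$ equal to $w_m-q_{j,m-1}'$ on $[-m,m]$, and put
$$q_{j,m}(s)=q_{j,m-1}(s)+r\,g(s/r+j/2)\,A_j(s),\qquad j=1,2.$$
For each $|s|\le m$, one index satisfies $g'(s/r+j/2)=1$. For that index, $q_{j,m}'(s)=w_m+O(r)$, uniformly in $s$. Hence, for small $r$, one of the two families $(1/m)$-detects $d+w_m$ at each point with $\|x\|\le m$.

The added terms have supremum $O(r)$ and Lipschitz constant $O(1)$. Their Hölder norms of exponent $\beta$, including the supremum, are therefore $O(r^{1-\beta})$, uniformly in $\beta$. Choose $r$ so small that these norms are at most $2^{-m-1}\min\{1,\mu_1,\dots,\mu_{m-1}\}$ for all $0<\beta\le m/(m+1)$. Then let $\mu_m$ be the margin given by Lemma 3.3.

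The limits $q_j$ are Hölder continuous with every exponent less than $1$. Their families are within uniform distance $\mu_m$ of those of stage $m$, so all detection statements persist. Thus $T_1(x)\cup T_2(x)$ contains $\mathbb R(d+w)$ for every $x$ and every $w\in d^\perp$. By closedness and Proposition 2.1, the system is exact. □

**Remark 6.1** For $n=2$, on a bounded strip and without the Hölder estimate, the first assertion can also be deduced from the theorem of Preiss and Zajíček on knot points of typical continuous functions [7, Theorem 2.4]. The second assertion shows that translates of such graphs, or of any others, cannot yield Theorem 4.1.

## 7 Conclusions

For strictly convex problems, one-dimensional subproblems do not force an infinite intersection. The least number of families in an exact system depends on the regularity of the curves.

| Curves | Least number of families |
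|---|---|
| Locally finite length, or $\epsilon$-straight | $2$ |
| Parallel, Hölder with every exponent below $1$ | $2$ |
| Uniformly Lipschitz graphs | $n+1$ |
| Parallel with locally finite length | no finite number |
| Differentiable | no finite number |

For prescribed axes, a bending angle $\alpha<\pi/2$ permits exactness precisely when the corresponding double cones cover every direction twice.

The price of exactness lies in the subproblems. On a segment, the efficient set of strictly convex objectives is the interval spanned by their individual minimizers [11]. On the curves constructed here, the objectives are generally not unimodal and the feasible part may be disconnected. It remains to determine how the error in Proposition 5.1 trades off against the work required on each smooth curve.

## References

1. Calderón, L.S.C., Ascona, J.F.M., Amaral, V.S., Souza, D.R.: A block coordinate descent method for nonconvex multiobjective optimization under Hölder continuity. arXiv:2611.33441 (2026)
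2. Custódio, A.L., Madeira, J.F.A., Vaz, A.I.F., Vicente, L.N.: Direct multisearch for multiobjective optimization. SIAM Journal on Optimization 21, 1109–1140 (2011)
3. Grippo, L., Sciandrone, M.: On the convergence of the block nonlinear Gauss–Seidel method under convex constraints. Operations Research Letters 26, 127–136 (2000)
4. Jarník, V.: Über die Differenzierbarkeit stetiger Funktionen. Fundamenta Mathematicae 21, 48–58 (1933)
5. Milnor, J.: Fubini foiled: Katok's paradoxical example in measure theory. The Mathematical Intelligencer 19(2), 30–32 (1997)
6. Nash, J.: $C^1$ isometric imbeddings. Annals of Mathematics 60, 383–396 (1954)
7. Preiss, D., Saito, S.: Knot points of typical continuous functions. Transactions of the American Mathematical Society 366, 833–856 (2014). arXiv:1204.2887
8. Rockafellar, R.T., Wets, R.J.B.: Variational Analysis. Springer (2009)
9. Sergeyev, Y.D., Strongin, R.G., Lera, D.: Introduction to Global Optimization Exploiting Space-Filling Curves. Springer (2013)
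10. Soriano, E., Mitkovski, M., Wiecek, M.M.: Decision space decomposition for multiobjective optimization. Manuscript
11. Vieira, D., Takahashi, R., Saldanha, R.: Multicriteria optimization with a multiobjective golden section line search. Mathematical Programming 131, 131–161 (2012)
12. Warga, J.: Minimizing certain convex functions. Journal of the Society for Industrial and Applied Mathematics 11, 588–593 (1963)
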